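# Precise Limits of Radius Tuning in Adversarial Training for Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to trade robustness for accuracy is to change the attack radius used in adversarial training. Javanmard, Soltanolkotabi and Hassani proved that in Gaussian linear regression this loses nothing: with enough data, the radius sweeps out the whole Pareto curve of standard and adversarial risk. We determine what remains of their theorem without Gaussianity.

As an exact statement, it characterizes the elliptical laws among symmetric feature distributions. As an approximate statement, it is universal. For every data distribution, attack norm and linear predictor, some training radius gives no larger standard risk and at most $4$ times the adversarial risk. Some training radius loses at most a factor $25/16$ in both risks. Each guarantee holds at all test radii simultaneously, both constants are optimal, and we find the exact set of pairs of factors that can be guaranteed.

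We also find this set for vector responses. For a convex loss $\ell$ of subexponential growth, the sharp price in the norm of the predictor is $\sup_u u\ell'(u)/\ell(u)$. Only the absolute and exponential losses pay no such price.

**Keywords.** Adversarial training, Pareto optimality, linear regression, distribution-free bounds

## 1 Introduction

Adversarial training [GSS15, MMS+18] makes a model less sensitive to small changes of its input, usually at a cost in accuracy on clean inputs. A user who finds the cost too high has two remedies. One is to keep the attack at full strength and add a multiple of the clean loss to the objective. In convex problems this traces the Pareto curve by construction. The other is to train against a weaker attack. This requires no knowledge of the test radius, but it minimizes neither of the two risks of interest.

Javanmard, Soltanolkotabi and Hassani [JSH20, Theorem 3.5] showed that the two remedies agree in linear regression with Gaussian features, as the number of samples per parameter grows. The reason is special to their model. If a linear predictor has root mean squared error $S$, mean absolute error $M$ and norm $N$, then its adversarial risk at radius $\varepsilon$ is

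$$S^2+2\varepsilon NM+\varepsilon^2N^2. \tag{1.1}$$

Reweighting scales the last two terms equally, whereas changing the radius scales them differently. For Gaussian data $M$ is a fixed multiple of $S$, so the difference is harmless. For other data, lowering the radius gives relatively more weight to the absolute error. This raises the following questions.

> *For which distributions and losses does tuning the training radius reach the Pareto curve? When it does not, how much can be lost?*

**Contributions.** We answer these questions for linear predictors.

- In Section 3.1 we show that, for symmetric features, the conclusion of [JSH20] holds for every true parameter exactly when the features are elliptical.
- In Section 3.2 we give our main result, the exact worst-case loss over all distributions, dimensions and attack norms.
- In Section 3.3 we improve the constant for light-tailed data and transfer the universal bound to finite samples.
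- In Sections 3.4 and 3.5 we obtain sharp results for general losses and for vector responses.

## 2 Problem formulation

Let $(x,y)\in\mathbb R^p\times\mathbb R$ have finite second moments, with $\Sigma=\mathbb E\,xx^{\mathsf T}$ nonsingular. No linear model is assumed. Attacks are measured in an arbitrary norm $\|\cdot\|$, with dual norm $\|\cdot\|_*$.

**Standard risk.** For $\theta\in\mathbb R^p$, let $\mathsf{SR}(\theta)=\mathbb E(y-\langle x,\theta\rangle)^2$.

**Adversarial risk.** For $\varepsilon\ge0$, let

$$\mathsf{AR}_\varepsilon(\theta)=\mathbb E\max_{\|\delta\|\le\varepsilon}(y-\langle x+\delta,\theta\rangle)^2=\mathbb E\big(|y-\langle x,\theta\rangle|+\varepsilon\|\theta\|_*\big)^2 .$$

We write $\varepsilon$ for the training radius and $\tau$ for the test radius. For $\lambda>0$, the unique minimizer $\theta^\lambda$ of $\lambda\,\mathsf{SR}+\mathsf{AR}_\tau$ is Pareto optimal.

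**Definition 2.1 (Training path).** A predictor $\hat\theta$ is *trained at radius $\varepsilon$* if it minimizes $\mathsf{AR}_\varepsilon$. The *training path* consists of all such minimizers, over all $\varepsilon\ge0$.

**Definition 2.2 (Guaranteed factors).** A pair $(a,b)\in[1,\infty)^2$ is *guaranteed* if, for every dimension, distribution, norm, test radius $\tau$ and predictor $\theta$, some $\hat\theta$ on the training path satisfies

$$\mathsf{SR}(\hat\theta)\le a^2\,\mathsf{SR}(\theta)\qquad\text{and}\qquad \mathsf{AR}_\tau(\hat\theta)\le b^2\,\mathsf{AR}_\tau(\theta). \tag{2.1}$$

For scalar responses, nonsingularity of $\Sigma$ is only a convenience in the distribution-free guarantees. One can pass to $\mathbb R^p/\ker\Sigma$ with the quotient of $\|\cdot\|_*$ and take representatives of least norm. The guarantees therefore cover the empirical distribution of any data set, including an overparametrized one.

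## 3 Main Results

### 3.1 When radius tuning is exact

We first keep the model of [JSH20] and change only the law of the features.

**Theorem 3.1.** *Let $p\ge2$ and let $x$ have the same law as $-x$. Consider Euclidean attacks and $y=\langle x,\theta_0\rangle+\sigma w$, where $w\sim\mathsf N(0,1)$ is independent of $x$. Fix $\sigma>0$ and $\tau>0$. The following are equivalent.*

*(i) For every $\theta_0$ and $\lambda>0$, some predictor on the training path has the same pair $(\mathsf{SR},\mathsf{AR}_\tau)$ as $\theta^\lambda$.*

*(ii) The law of $\Sigma^{-1/2}x$ is rotation invariant.*

By Maxwell's characterization of the normal law, symmetric features with independent coordinates satisfy (i) only if they are Gaussian.

### 3.2 Distribution-free tradeoffs

**Theorem 3.2.**

*(a) A pair $(a,b)\in[1,\infty)^2$ is guaranteed if and only if*

$$b\ge2,\qquad\text{or}\qquad 1<b<2\ \text{ and }\ a\ge\frac{b}{2\sqrt{b-1}}. \tag{3.1}$$

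*(b) If (3.1) holds and $a\le b$, then a single $\hat\theta$ on the training path satisfies (2.1) for all $\tau\ge0$.*

*(c) If (3.1) holds, then for every $\theta$, every predictor trained at a radius $\varepsilon\le\tau$ satisfies at least one of the two inequalities in (2.1).*

*(d) If (3.1) fails, there is a counterexample with $p=2$, Euclidean attacks, symmetric features and a linear model with independent Gaussian noise.*

Part (a) says that the training path comes close to every Pareto optimal point. Part (c) says that it never strays far from the Pareto curve. Three cases are worth recording.

| Requirement | Factor in $\mathsf{SR}$ | Factor in $\mathsf{AR}_\tau$ |
|---|---|---|
| No loss of accuracy | $1$ | $4$ |
| Equal factors | $25/16$ | $25/16$ |
| No loss of robustness | unbounded | $1$ |

The first row preserves even the excess standard risk, so it remains informative when the label noise is large.

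The counterexamples have a majority group and a rare group with large features. The middle term of (1.1) keeps the fit to the majority essentially exact over a range of radii. Throughout that range, all robustness is bought at the expense of the rare group.

The same term can make adversarial training *increase* the sensitivity of the predictor.

**Proposition 3.3.** *Let $\theta^{\rm LS}$ minimize $\mathsf{SR}$. Every $\hat\theta$ on the training path satisfies $\|\hat\theta\|_*\le\frac43\|\theta^{\rm LS}\|_*$. The constant is optimal, already for $p=1$.*

Since $\mathsf{AR}_\tau(\theta)\sim\tau^2\|\theta\|_*^2$ for large $\tau$, training at a small radius can be worse than least squares in both risks.

### 3.3 The role of the tails and of the sample size

The loss is small when all residuals have similar shapes.

**Proposition 3.4.** *Suppose that $c_1\|r\|_{L^2}\le\mathbb E|r|\le c_2\|r\|_{L^2}$ for every residual $r=y-\langle x,\theta\rangle$, where $0\le c_1\le c_2$. Put*

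$$\rho=1+\frac{c_2-c_1}{2(1+c_1)}.$$

*For every $\theta$, some $\hat\theta$ on the training path satisfies $\mathsf{AR}_\tau(\hat\theta)\le\rho^2\mathsf{AR}_\tau(\theta)$ for all $\tau\ge0$.*

For centered Gaussian data, $\rho=1$. For symmetric log-concave $(x,y)$, the classical moment comparisons give $c_1=1/\sqrt2$ and $c_2=\sqrt3/2$ (see, e.g., [ENT18]), so $\rho^2<1.1$.

Next consider the estimator studied in [JSH20], computed from $n$ independent samples:

$$\hat\theta^\varepsilon_n\in\arg\min_\theta\ \frac1n\sum_{i=1}^n\max_{\|\delta_i\|\le\varepsilon}(y_i-\langle x_i+\delta_i,\theta\rangle)^2 .$$

**Corollary 3.5.** *There are absolute constants $c,C>0$ with the following property. Suppose that $\mathbb EZ^4\le\kappa(\mathbb EZ^2)^2$ for every linear combination $Z$ of the coordinates of $(x,y)$. Fix $\theta$ and $\zeta\in(0,1)$, and assume $\eta:=\zeta^{-1}\sqrt{\kappa p/n}\le c$. With probability at least $1-\zeta$, there are a radius $\varepsilon$ and a minimizer $\hat\theta_n^\varepsilon$ such that*

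$$\mathsf{AR}_\tau(\hat\theta_n^\varepsilon)\le\tfrac{25}{16}(1+C\eta)\,\mathsf{AR}_\tau(\theta)\qquad\text{for all }\tau\ge0 .$$

### 3.4 The role of the loss

Let $\ell:[0,\infty)\to[0,\infty)$ be convex and continuously differentiable, with $\ell(0)=0$ and $\ell\not\equiv0$. For bounded data, the adversarial risk is

$$R_\varepsilon(\theta)=\mathbb E\,\ell\big(|y-\langle x,\theta\rangle|+\varepsilon\|\theta\|_*\big),$$

and the training path is defined as before. To compare different losses on one scale, we measure robustness by the Lipschitz constant $\|\theta\|_*$.

Call $b\in[1,\infty)$ *valid for $\ell$* if, for every dimension, bounded distribution, norm and $\theta$, some $\hat\theta$ on the training path satisfies

$$R_0(\hat\theta)\le R_0(\theta)\qquad\text{and}\qquad\|\hat\theta\|_*\le b\,\|\theta\|_* .$$

**Theorem 3.6.** *Let $q(\ell)=\sup\{u\ell'(u)/\ell(u):\ell(u)>0\}$.*

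*(a) Every $b\ge q(\ell)$ is valid.*

*(b) If $\log\ell(u)=o(u)$ as $u\to\infty$, then no $b<q(\ell)$ is valid.*

*(c) The factor $1$ is valid if and only if $\ell'(u)=C\exp(cu)$ for some $C>0$ and $c\ge0$. In that case $\hat\theta$ also satisfies $R_\tau(\hat\theta)\le R_\tau(\theta)$ for all $\tau$.*

The optimal factor is therefore $q$ for the loss $u^q$, and $2$ for the Huber and log-cosh losses. No finite factor is valid for the insensitive loss $(u-1)_+^2$. Outside case (c), we do not determine the optimal factor for losses that violate the growth condition in (b).

For the squared loss, part (a) compares regularization paths on any data set. Every Lasso solution is matched in training error by an $\ell_\infty$-adversarially trained predictor with at most twice its $\ell_1$ norm. The same holds for ridge regression, $\ell_2$ attacks and the $\ell_2$ norm.

### 3.5 Vector responses

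Now let $y\in\mathbb R^m$, with predictors $x\mapsto\Theta x$ and loss $\|y-\Theta(x+\delta)\|_2^2$. Definitions 2.1 and 2.2 carry over.

**Theorem 3.7.** *For each $m\ge2$, the pair $(a,b)$ is guaranteed if and only if $a^{-2}+b^{-2}\le1$.*

A second output thus raises $25/16$ to $2$, and it removes every guarantee at equal standard risk. Further outputs change nothing.

## 4 Further Related Work

The closest result is [JSH20, Theorem 3.5]. For Gaussian features with general covariance, Xing, Zhang and Cheng [XZC21] identify the predictor trained against Euclidean attacks as a ridge solution. Dohmatob and Scetbon [DS23] treat Gaussian features with arbitrary attack norms and describe the tradeoff up to absolute constants, using the proxy $S^2+\varepsilon^2N^2$. That proxy is within a factor two of (1.1) for any distribution, and this already implies that some pair $(a,b)$ is guaranteed. It gives neither the sharp pairs nor a guarantee with $a=1$. Indeed, the same comparison holds for vector responses, where no such guarantee exists.

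Ribeiro, Zachariah, Bach and Schön [RZBS23] relate adversarial training to minimum-norm interpolation and show that it agrees with ridge regression or the Lasso in certain regimes. Related properties of distributionally robust regression appear in [SVR26]. Theorem 3.6 gives a sharp comparison along the entire path, with no condition on the data set. Bahmani [Bah24] proves lower bounds on the tradeoff for general distributions, which do not address whether a training method attains it. Vector responses are studied in [ZLHM21] by reweighting and in [KSH23] by varying the radius.

Definition 2.2 is a version of the approximate Pareto sets of [PY00]. Bounding the inefficiency of a solution through its variational inequality is an idea from selfish routing [RT02, CSS08], where the constants $4/3$ and $5/4$ also arise for affine costs. The functional equation behind Theorem 3.6(c) is the classical one that singles out linear and exponential utilities [Pfa59].

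## 5 Sketch and roadmap of the proof

**Step I: A variational inequality (Section 6.2).** First-order optimality of $\hat\theta$ gives a linear lower bound on the error and norm of every competitor. Hence no competitor improves both risks by more than the factors in (3.1).

**Step II: Choosing the radius (Section 6.3).** The training path is connected, accurate at one end and robust at the other. By Step I, every point meets at least one of the two requirements, so some point meets both.

**Step III: Extremal distributions (Section 6.4).** We construct limiting problems in which the best tradeoff between error and norm follows the hypotenuse of a right triangle, while the training path follows its legs.

**Step IV: The remaining results (Sections 6.5–6.8).** For the characterizations, we compare the stationarity conditions of the two objectives. General losses and vector responses follow Steps I–III, with different inequalities and examples.

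## 6 Proofs

### 6.1 Notations

For a predictor $\theta$, write

$$r=y-\langle x,\theta\rangle,\quad S=\|r\|_{L^2},\quad M=\mathbb E|r|,\quad N=\|\theta\|_*,\quad g(\tau)=\sqrt{\mathsf{AR}_\tau(\theta)} .$$

Hats denote the same quantities for a predictor $\hat\theta$ trained at radius $\varepsilon$. Put

$$t=\varepsilon N,\qquad\hat t=\varepsilon\hat N,\qquad\mu=\hat M+\hat t,\qquad L=\hat g(\varepsilon).$$

Jensen's inequality and optimality give $\mu\le L\le g(\varepsilon)$.

The zero predictor is trained at every sufficiently large radius. For the squared loss, this follows from

$$\mathsf{AR}_\varepsilon(\theta)\ge\mathbb Ey^2-2\langle\theta,\mathbb E\,yx\rangle+2\varepsilon N\,\mathbb E|y| .$$

For a general loss and bounded data, it follows from $|r|+\varepsilon N\ge|y|$ when $\varepsilon\ge\|x\|$.

**Lemma 6.1.** *In each setting of Section 3 and for every $\bar\varepsilon\ge0$, the set*

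$$\Gamma=\{(\varepsilon,\hat\theta):0\le\varepsilon\le\bar\varepsilon,\ \hat\theta\text{ is trained at radius }\varepsilon\}$$

*is connected. In particular, two nonempty closed sets that cover $\Gamma$ must intersect.*

*Proof.* The standard risk is coercive, and a trained predictor has standard risk at most that of zero. The risk is jointly continuous in the radius and the predictor, so $\Gamma$ is compact. Its fibers over $\varepsilon$ are nonempty and convex. If $\Gamma$ were the disjoint union of two nonempty compact sets, each fiber would lie in one of them. Their projections would then disconnect $[0,\bar\varepsilon]$. ∎

### 6.2 The variational inequality

**Lemma 6.2.** *For every $\theta$,*

$$L^2\le\mathbb E[\hat rr]+\hat tM+\mu t\le LS+\mu t. \tag{6.1}$$

*Proof.* For $h\in[0,1]$, put $M_h=(1-h)\hat M+hM$ and $t_h=(1-h)\hat t+ht$. Convexity of $M$ and $N$ gives

$$L^2\le\mathsf{AR}_\varepsilon\big((1-h)\hat\theta+h\theta\big)\le\mathbb E\big((1-h)\hat r+hr\big)^2+2t_hM_h+t_h^2,$$

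with equality at $h=0$. Differentiating the right side there yields

$$0\le\mathbb E[\hat r(r-\hat r)]+\hat t(M-\hat M)+\mu(t-\hat t). \tag{6.2}$$

Since $L^2=\hat S^2+\hat t\hat M+\mu\hat t$, this is the first inequality in (6.1). For the second, Cauchy–Schwarz gives $\mathbb E[\hat rr]+\hat tM\le\mathbb E[(|\hat r|+\hat t)|r|]\le LS$. ∎

**Lemma 6.3.** *Let $1<b\le2$ and $a=b/(2\sqrt{b-1})$. If $\hat S>aS$, then $\hat g(\tau)\le b\,g(\tau)$ for all $\tau\ge\varepsilon$.*

*Proof.* Since $a\ge1$, the hypothesis forces $\varepsilon>0$. If $\hat\theta=0$, then $\hat g(\tau)=L\le g(\varepsilon)\le g(\tau)$. Otherwise $\hat t>0$, and we rescale $y,\theta,\hat\theta$ so that $L=1$. By the AM–GM inequality,

$$S\le\frac{2\sqrt{b-1}\,\hat S}{b}\le\frac{b-1+\hat S^2}{b}.$$

Together with (6.1), this gives $b\mu t\ge1-\hat S^2=\hat t(\mu+\hat M)$. Therefore

$$bt\ge(1+k)\hat t,\qquad k:=\hat M/\mu\in[0,1]. \tag{6.3}$$

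Suppose first that $b\le5/4$, so that $a\ge b$. The polynomial $P=\hat g^2-b^2g^2$ has degree at most two and is concave by (6.3). It satisfies $P(0)>0\ge P(\varepsilon)$, so $P\le0$ on $[\varepsilon,\infty)$.

Suppose now that $b>5/4$, and write $\tau=(1+z)\varepsilon$ with $z\ge0$. Expanding the squares gives

$$\hat g(\tau)^2=1+2z\hat t\mu+z^2\hat t^{\,2},\qquad g(\tau)^2\ge1+(2z+z^2)t^2 .$$

We have $\mu-(1+k)^2\hat t\le\hat M\le k$ and $(1+k)^2-1\ge3k^2$. With $v=z\hat tk$, inequality (6.3) yields

$$b^2g(\tau)^2-\hat g(\tau)^2\ge b^2-1-2v+3v^2\ge b^2-\tfrac43>0. \qquad∎$$

### 6.3 Proof of Theorem 3.2: the guarantees

Replace $b$ by $\min(b,2)$ and then $a$ by $b/(2\sqrt{b-1})$. This increases neither number and preserves the condition $a\le b$. We may therefore use Lemma 6.3, which gives part (c) at once.

For sufficiency in (a), take $\bar\varepsilon=\tau$ in Lemma 6.1. By (c), the two inequalities in (2.1) define closed sets covering $\Gamma$. The first holds at $\varepsilon=0$ and the second at $\varepsilon=\tau$. Hence both hold at some point.

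For (b), choose $\bar\varepsilon$ at which zero is trained, and consider two closed conditions on $\Gamma$:

- (L) $\hat S\le aS$, and $\hat g\le bg$ on $[0,\varepsilon]$;
- (R) $\hat g\le bg$ on $[\varepsilon,\infty)$.

Condition (L) holds at $\varepsilon=0$, and (R) holds at $(\bar\varepsilon,0)$.

Suppose that (R) fails. Then $P=\hat g^2-b^2g^2$ is positive at some $\tau_2>\varepsilon$. Lemma 6.3 gives $\hat S\le aS$, so $P(0)\le0$. Also $P(\varepsilon)\le0$. If $P(\tau_1)>0$ for some $\tau_1\in(0,\varepsilon)$, then $P$ would rise, fall and rise again, which is impossible in degree two. Hence (L) holds.

The two conditions cover $\Gamma$, and Lemma 6.1 gives a point satisfying both. ∎

### 6.4 Proof of Theorem 3.2: sharpness

Suppose that (3.1) fails. Put $c=b/(2a)\in(0,1)$ and $s=\sqrt{1-c^2}$. Then

$$\frac ca+\frac{s^2}b=\frac b{4a^2}+\frac1b>1 .$$

We can therefore choose $h\in(0,1)$, and then a large $\tau$, such that

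$$ah<c,\qquad b\,(1-h+h/\tau)<s^2. \tag{6.4}$$

For small $\gamma>0$, let

$$x=\pm\begin{cases}(0,\,1/\gamma)&\text{with probability }1-\gamma^2,\\ (1,\,s/\gamma)/(c\gamma)&\text{with probability }\gamma^2,\end{cases}\qquad y=x_1+\gamma w,$$

where the sign is uniform and $w\sim\mathsf N(0,1)$, both independent of everything else. Write $\theta=(\theta_1,\gamma u)$, and define $v$ by

$$cv+su+\theta_1=1. \tag{6.5}$$

Then $\mathsf{SR}=v^2+(1-\gamma^2)u^2+\gamma^2$. As $\gamma\to0$, the risk $\mathsf{AR}_\varepsilon$ converges locally uniformly in $(\varepsilon,\theta_1,u)$ to

$$F_\varepsilon=v^2+(|u|+\varepsilon|\theta_1|)^2 .$$

We claim that every minimizer of $F_\varepsilon$ satisfies

$$|\theta_1|\ge s^2\qquad\text{or}\qquad F_0\ge c^2. \tag{6.6}$$

For $\varepsilon=0$ the minimizer has $\theta_1=1$. For $\varepsilon>0$, put $d=\max(s,1/\varepsilon)$. By (6.5),

$$1\le c|v|+d\,(|u|+\varepsilon|\theta_1|)\le\sqrt{(c^2+d^2)F_\varepsilon},$$

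and equality throughout is attainable. If $\varepsilon<1/s$, equality forces $u=0$ and $\theta_1=(1+c^2\varepsilon^2)^{-1}>s^2$. If $\varepsilon\ge1/s$, it forces $v=c$. This proves (6.6).

Take as competitor $(v,u,\theta_1)=(hc,hs,1-h)$. It has $F_0=h^2$ and $\sqrt{F_\tau}\le h+\tau(1-h)$. Suppose that (2.1) were satisfied along a sequence $\gamma\to0$, by predictors trained at radii $\varepsilon_\gamma$. The bound on $\mathsf{SR}$ keeps their coordinates $(\theta_1,u)$ bounded. Pass to a subsequence along which these coordinates converge and $\varepsilon_\gamma\to\varepsilon\in[0,\infty]$.

By (6.4) and $F_\tau\ge\tau^2\theta_1^2$, the limit point has $F_0<c^2$ and $|\theta_1|<s^2$. If $\varepsilon<\infty$, it minimizes $F_\varepsilon$, contradicting (6.6). If $\varepsilon=\infty$, the bound $\varepsilon_\gamma^2\hat N^2\le\mathbb Ey^2=O(1)$ forces $\theta_1=0$. Then (6.5) gives $F_0\ge1$, again a contradiction. This proves (d) and the necessity in (a). ∎

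### 6.5 Proofs of Propositions 3.3 and 3.4 and Corollary 3.5

**Proof of Proposition 3.3.** We may assume $\hat t>0$. Apply (6.2) with $\theta=\theta^{\rm LS}$, and let $D=\|\hat r-r\|_{L^2}$. The normal equations give $\mathbb E[\hat r(r-\hat r)]=-D^2$, and $M-\hat M\le D$. Hence

$$\mu(\hat t-t)\le\hat tD-D^2\le\hat t^{\,2}/4\le\mu\hat t/4,$$

so $\hat t\le\frac43t$.

For sharpness, let $(x,y)=(1,1)$ with probability $1-\gamma^3$, and $(x,y)=(1/\gamma,-1/(4\gamma^2))$ otherwise. As $\gamma\to0$,

$$\mathsf{AR}_\varepsilon(\theta)-\frac1{16\gamma}\longrightarrow(|1-\theta|+\varepsilon|\theta|)^2+\frac\theta2 .$$

The limit has unique minimizer $3/4$ at $\varepsilon=0$, and unique minimizer $1$ at $\varepsilon=1/2$. By convexity, the minimizers converge to these values. ∎

**Proof of Proposition 3.4.** Suppose that $\hat S>\rho S$ and $\hat N>\rho N$. The first inequality in (6.1) gives

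$$\rho L^2<\hat S^2+c_2\hat t\hat S+\mu\hat t\le L^2+(c_2-c_1)\hat S\hat t\le\rho L^2,$$

where the last step uses $L^2\ge2(1+c_1)\hat S\hat t$. This is a contradiction, so $\hat S>\rho S$ implies $\hat N\le\rho N$.

The concavity argument in Lemma 6.3 now proves that lemma's conclusion with $a=b=\rho$. The proof of Theorem 3.2(b) then applies unchanged. ∎

**Proof of Corollary 3.5.** Let $\mathbb E_n$ denote the empirical mean. Under our moment assumption, Oliveira [Oli16] proves that with probability at least $1-\zeta/3$, for all $Z$,

$$\mathbb E_nZ^2\ge\Big(1-C\sqrt{\kappa\,(p+1+\log(6/\zeta))/n}\Big)\mathbb EZ^2 .$$

Symmetrization and the contraction principle [LT91] give

$$\mathbb E\sup_{\mathbb EZ^2\le1}\big|\mathbb E_n|Z|-\mathbb E|Z|\big|\le4\sqrt{(p+1)/n}.$$

Apply Markov's inequality to this supremum, and Chebyshev's inequality to $\mathbb E_nr^2$ for the fixed $\theta$. Then use (1.1) and $2\tau NS\le\mathsf{AR}_\tau$. With probability at least $1-\zeta$, the following hold for all $\tau$:

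- every predictor has empirical adversarial risk at least $(1-C'\eta)$ times its population value;
- $\theta$ has empirical adversarial risk at most $(1+C'\eta)$ times its population value.

Theorem 3.2(b) with $a=b=5/4$, applied to the empirical distribution, completes the proof. ∎

### 6.6 Proof of Theorem 3.1

Write $u=\theta_0-\theta$ and $M(u)=\mathbb E|\langle x,u\rangle+\sigma w|$. This function is even, convex and continuously differentiable, and $S^2=\sigma^2+u^{\mathsf T}\Sigma u$.

Assume (ii). Then $M$ is a nondecreasing function of $S$. By (1.1), a trained predictor cannot have both $\hat S>S$ and $\hat N>N$. Lemma 6.1 therefore provides one with $\hat S\le S$ and $\hat N\le N$, and hence also $\hat M\le M$. When $\theta=\theta^\lambda$, uniqueness of the minimizer forces $\hat\theta=\theta^\lambda$. This proves (i).

Assume (i). At a unit vector $\theta$,

$$\tfrac12\nabla_\theta\mathsf{AR}_\varepsilon=-\Sigma u-\varepsilon\nabla M(u)+\varepsilon\,(M(u)+\varepsilon)\,\theta .$$

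For every sufficiently small $u\ne0$, we have $\|\Sigma u+\tau\nabla M(u)\|_2<\tau(M(u)+\tau)$. So there are $\lambda>0$ and a unit vector $\theta$ with

$$(1+\lambda)\Sigma u+\tau\nabla M(u)=\tau\,(M(u)+\tau)\,\theta. \tag{6.7}$$

Set $\theta_0=\theta+u$. Then (6.7) says that $\theta=\theta^\lambda$. By (i) and uniqueness, $\theta$ is itself trained at some radius $\varepsilon$, which is positive because $u\ne0$. Thus

$$\Sigma u+\varepsilon\nabla M(u)=\varepsilon\,(M(u)+\varepsilon)\,\theta. \tag{6.8}$$

Suppose that $\Sigma u$ and $\nabla M(u)$ were linearly independent. Comparing the coefficients of $\nabla M(u)$ in the two expressions for $\theta$ would give $\varepsilon=\tau$, and then $\lambda=0$. This is a contradiction. Hence $\nabla M(u)$ is parallel to $\Sigma u$ near the origin. Since $p\ge2$, it follows that $M$ is constant on every small ellipsoid $u^{\mathsf T}\Sigma u=\text{const}$.

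Take $u_1,u_2$ with $u_1^{\mathsf T}\Sigma u_1=u_2^{\mathsf T}\Sigma u_2$. Let $\varphi_j$ be the characteristic function of $\langle x,u_j\rangle$, which is real by symmetry. The identity $|z|=\frac2\pi\int_0^\infty(1-\cos sz)s^{-2}\,ds$ gives, for all small $h>0$,

$$0=M(hu_1)-M(hu_2)=\frac{2h}\pi\int_0^\infty\frac{\varphi_2(s)-\varphi_1(s)}{s^2}\exp\Big(-\frac{\sigma^2s^2}{2h^2}\Big)ds .$$

The quotient in the integrand is integrable, because $x$ has finite second moments. Uniqueness of Laplace transforms, in the variable $s^2$, yields $\varphi_1=\varphi_2$. All unit projections of $\Sigma^{-1/2}x$ therefore have the same law, which is (ii). ∎

### 6.7 Proof of Theorem 3.6

**Part (a).** Let $q=q(\ell)<\infty$. Suppose that $R_0(\hat\theta)>R_0(\theta)$ and $\hat\theta\ne0$, so that $\hat t>0$. Put $W=|\hat r|+\hat t$. Convexity and optimality give

$$\mathbb E\ell(W)\le\mathbb E\ell\big((1-h)W+h(|r|+t)\big),\qquad0\le h\le1,$$

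so $\mathbb E[\ell'(W)(|r|+t-W)]\ge0$. Convexity also gives $\ell'(W)(|r|-W)\le\ell(|r|)-\ell(W)$ and $\ell(W-\hat t)\le(1-\hat t/W)\ell(W)$. Hence

$$t\,\mathbb E\ell'(W)\ge\mathbb E\ell(W)-R_0(\theta)>\mathbb E\big[\ell(W)-\ell(W-\hat t)\big]\ge\hat t\,\mathbb E\frac{\ell(W)}W\ge\frac{\hat t}q\,\mathbb E\ell'(W).$$

Thus every trained predictor satisfies $R_0(\hat\theta)\le R_0(\theta)$ or $\hat N\le qN$. The first condition holds at radius zero and the second at $\hat\theta=0$. Lemma 6.1 completes the argument.

**Part (b).** We may assume $q(\ell)>1$. Fix $u_0$ with $u_0\ell'(u_0)>\ell(u_0)>0$. Choose $\beta\in(\ell(u_0)/u_0,\ell'(u_0))$ such that $\ell(u)-\beta u$ has a unique minimizer $u_*$. This excludes only countably many $\beta$.

Then $0<u_*<u_0$ and $\ell(u_*)>0$. Moreover $\beta u_*-\ell(u_*)\ge\beta u_0-\ell(u_0)>0$, which implies

$$\frac{\beta u_*}{\ell(u_*)}\ge\frac{\beta u_0}{\ell(u_0)}. \tag{6.9}$$

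For each small $\gamma>0$, there is $K>\gamma^{-2}$ with

$$0<\ell'(K+\gamma^{-2})\le(1+\gamma)\,\ell'(K-\gamma^{-2}),$$

since otherwise $\ell$ would grow exponentially. Use Euclidean attacks and the two data points

$$(x,y)=\big((0,\gamma^{-1}),\,0\big),\qquad(x,y)=\big((\gamma^{-1},\gamma^{-2}),\,K\big),$$

with probabilities in the ratio $1:\beta\gamma/\ell'(K)$. Write $\theta=(\theta_1,\gamma u)$. Up to a positive factor and an additive constant, $R_\varepsilon$ equals

$$F^\gamma_\varepsilon=\ell(|u|+\varepsilon N)+\frac{\beta\gamma}{\ell'(K)}\Big[\ell\Big(\Big|K-\frac{\theta_1+u}\gamma\Big|+\varepsilon N\Big)-\ell(K)\Big].$$

By the mean value theorem and the choice of $K$, this converges locally uniformly in $(\varepsilon,\theta_1,u)$ to

$$F_\varepsilon=\ell(|u|+\varepsilon|\theta_1|)-\beta(\theta_1+u).$$

The tangent inequality at $K$ also gives $F^\gamma_\varepsilon\ge F_\varepsilon$ everywhere.

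Fix $\zeta>0$ and take the competitor $(\theta_1,u)=(\ell(u_*)/\beta+\zeta,\,u_*)$. It has $F_0=-\beta(u_*+\zeta)$. Suppose that $b$ is valid, and consider the resulting trained predictors. Their coordinates $\theta_1$ are bounded by the norm constraint. Their coordinates $u$ are then bounded, because $F_0\le F_0^\gamma$ and $\ell(|u|)-\beta u$ is coercive. Along a subsequence, the radii tend to some $\varepsilon\in[0,\infty]$, and the coordinates tend to a point with

$$F_0\le-\beta(u_*+\zeta),\qquad|\theta_1|\le b\,\big(\ell(u_*)/\beta+\zeta\big). \tag{6.10}$$

If $\varepsilon$ is finite, this point minimizes $F_\varepsilon$. We distinguish three cases.

- If $\varepsilon=\infty$, comparison with the zero predictor gives $F_{\varepsilon_\gamma}\le F^\gamma_{\varepsilon_\gamma}\le0$ along the sequence, so $\theta_1=0$ in the limit. Then $F_0\ge-\beta u_*$, contradicting (6.10).
- If $1\le\varepsilon<\infty$, then $F_\varepsilon\ge\ell(z)-\beta z$ with $z=|u|+\varepsilon|\theta_1|$, and the minimum is attained at $(0,u_*)$. Every minimizer therefore has $\theta_1+u=z=u_*$. Again $F_0\ge-\beta u_*$, a contradiction.
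- If $\varepsilon<1$, then $\varepsilon>0$, because $F_0$ has no minimizer. Also $u=0$, since otherwise the point $(|\theta_1|+|u|/\varepsilon,\,0)$ would be strictly better. Now (6.10) gives $\theta_1\ge u_*+\zeta$.

Hence $b\ge(u_*+\zeta)/(\ell(u_*)/\beta+\zeta)$. Let $\zeta\to0$, apply (6.9), and let $\beta\uparrow\ell'(u_0)$. Taking the supremum over $u_0$ gives $b\ge q(\ell)$.

**Part (c).** If $\ell'(u)=C\exp(cu)$, then

$$R_\varepsilon(\theta)=\ell(\varepsilon N)+\exp(c\varepsilon N)\,R_0(\theta).$$

A trained predictor therefore cannot exceed $\theta$ in both $R_0$ and $N$. Lemma 6.1 gives one that exceeds it in neither, and the same identity then compares every $R_\tau$.

Conversely, suppose that $1$ is valid. Fix $h,u_1,u_2>0$ with $\ell'(u_2)>0$. Use Euclidean attacks and two equally likely data points

$$x^{(1)}=(h,\ \ell'(u_2)),\qquad x^{(2)}=(h,\ -\ell'(u_1)),\qquad y^{(i)}=h+u_i .$$

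At $\theta=(1,0)$, the gradient of $R_0$ is a negative multiple of $\theta$. By convexity, $\theta$ is the only point of the unit ball with standard risk at most $R_0(\theta)$. It must therefore be trained at some radius $\varepsilon$, so

$$\sum_{i=1}^2\ell'(u_i+\varepsilon)\,\big(\varepsilon\theta-x^{(i)}\big)=0 .$$

The first coordinate gives $\varepsilon=h$, and the second gives

$$\ell'(u_1+h)\,\ell'(u_2)=\ell'(u_2+h)\,\ell'(u_1).$$

Taking $h$ large shows that $\ell'>0$ on $(0,\infty)$. The continuous function $\log\ell'$ then has translation-invariant increments, so it is affine. Its slope is nonnegative by convexity. ∎

### 6.8 Proof of Theorem 3.7

**Sufficiency.** The function $g$ is convex in the radius. For a residual vector $r$,

$$\max_{\|\delta\|\le\tau}\|r-\Theta\delta\|_2^2-\|r\|_2^2=\max_{\|\delta\|\le1}\big(2\tau|\langle r,\Theta\delta\rangle|+\tau^2\|\Theta\delta\|_2^2\big).$$

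Replacing $\tau$ by $h\tau$, with $h\in[0,1]$, multiplies this quantity by at least $h^2$. For a predictor trained at $\varepsilon=h\tau$, we obtain

$$(1-h^2)\hat g(0)^2+h^2\hat g(\tau)^2\le\hat g(\varepsilon)^2\le g(\varepsilon)^2\le\big((1-h)g(0)+h\,g(\tau)\big)^2 .$$

If $a^{-2}+b^{-2}\le1$, Cauchy–Schwarz and $(1-h)^2\le1-h^2$ bound the right side by

$$(1-h^2)a^2g(0)^2+h^2b^2g(\tau)^2 .$$

So at least one inequality in (2.1) holds, and Lemma 6.1 applies as in Section 6.3.

**Necessity.** It suffices to take $m=2$, since further responses can be set to zero. Let $p=1$, so that $\Theta\in\mathbb R^2$, and let $e_1,e_2$ be the standard basis. Take $(x,y)=(1,e_1)$ with probability $1-\gamma^3$, and $(x,y)=(1/\gamma,\,e_2/\gamma)$ otherwise. As $\gamma\to0$, the standard risk converges locally uniformly to $\|e_1-\Theta\|_2^2$.

We claim that trained predictors have no limit point in the open disc

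$$\mathcal D=\{\Theta:\|e_1-\Theta\|_2^2+\|\Theta\|_2^2<1\},$$

which has center $e_1/2$ and radius $1/2$.

Suppose that $\Theta_\gamma\to\Theta\in\mathcal D$. Since $\Theta\ne0$, the training radii $\varepsilon_\gamma$ are bounded, and we may assume that they converge to some $\varepsilon$. On $\mathcal D$ we have $\langle e_1-\Theta,\Theta\rangle>0$, so the worst attack on the first data point is $\delta=-\varepsilon_\gamma$. On the second, every attack changes $x$ by a relative amount $O(\gamma)$. The subgradient optimality condition is therefore

$$\big[(1-\varepsilon_\gamma)^2+\gamma(1+o(1))\big]\Theta_\gamma=(1-\varepsilon_\gamma)\,e_1+\gamma(1+o(1))\,e_2 .$$

If $\varepsilon\ne1$, then $\Theta=e_1/(1-\varepsilon)\notin\mathcal D$. If $\varepsilon=1$, the first coordinate forces $1-\varepsilon_\gamma=O(\gamma)$. The second coordinate of $\Theta$ is then $1$, so again $\Theta\notin\mathcal D$. This proves the claim.

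Now suppose that $(a,b)$ is guaranteed, and take the competitor $(1-h)e_1$ with $h\in[0,1]$. The resulting trained predictors are bounded, and $\hat g(\tau)\ge\tau\|\hat\Theta\|_2$. Letting $\gamma\to0$ and using the claim gives

$$a^2h^2+b^2(1-h+h/\tau)^2\ge1 .$$

Let $\tau\to\infty$ and minimize over $h$. The result is $(a^{-2}+b^{-2})^{-1}\ge1$. ∎
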